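# A SHARP LIMIT ON SAFE SCREENING ACROSS FALSE-NEGATIVE WEIGHTS IN TVERSKY DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Segmentation masks are often scored by the Tversky index, which charges $\alpha$ for a false positive and $\beta$ for a false negative. Raising $\beta$ ought to enlarge the optimal mask, so that a solution at one weight serves as a safe-screening certificate at another. We determine exactly when this holds for the expected unsmoothed index with independent labels and $0<\alpha\le1$. Given $0<\beta_1<\beta_2$ and $1\le\tau<\tau'$, some probability map has optimal volume $\tau'$ at $\beta_1$ and $\tau$ at $\beta_2$ if and only if
$$\beta_1\beta_2>\{1+\alpha(\tau-1)\}\{1+\alpha(\tau'-1)\}.$$
The masks are therefore nested for every map exactly when $\beta_1\beta_2\le1+\alpha$. In the same model we prove monotonicity in $\alpha$ when $|\beta-1|\le\alpha$. It follows that the optimal masks of all F-scores form a chain, and that $K$ ordered F-scores on $d$ coordinates can be decoded in $O(d^2+Kd)$ arithmetic operations. With dependent labels, the optimal masks at finitely many parameters with distinct ratios $\alpha/\beta$ can be prescribed arbitrarily, apart from a common core.

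## 1 INTRODUCTION

A segmentation system must trade missed foreground against false alarms. The Tversky index (TI) expresses this trade through two weights, and it contains Dice, intersection over union (IoU) and the F-scores as special cases. Its false-negative weight is commonly raised to obtain higher recall (Salehi et al., 2017).

Anonymous (2026) introduced two-sided safe screening for this family: some coordinates are certified as selected or excluded before the optimizer runs. Their main results concern a plug-in ratio of expected counts. Their Appendix D treats the expected index itself under independence, where the certificates are much weaker. For Dice, they leave unresolved every probability between a threshold of order at most $d^{-2}$ and $1/2$.

These certificates treat each parameter value separately. A standard way to strengthen a screening rule is to make it *sequential*, so that it reuses a solution found at another parameter. Here the natural rule keeps the coordinates selected under a smaller false-negative weight and discards those rejected under a larger one. This paper determines how far that improvement can go.

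### 1.1 Literature Review

**Plug-in decision rules.** Plug-in linear-fractional metrics are maximized by thresholding (Lipton et al., 2014; Koyejo et al., 2014). Their nesting is elementary and is recalled in Section 2. Error bounds between such criteria and the expected score (Wang & Dai, 2025) compare values, and do not order the exact maximizers.

**Exact expected scores.** Under independence, the expected F-score is maximized by a prefix of the probability ranking (Lewis, 1995). Extensions cover other metrics (Natarajan et al., 2016), segmentation (Dai & Li, 2023) and the TI family (Anonymous, 2026). Ye et al. (2012) give a quadratic-time decoder for a fixed F-score with rational weights. We know of no earlier theorem that orders the exact optimal prefixes across weights.

**Dependent labels.** Ranking by marginals can fail without independence (Waegeman et al., 2014). Zhang (2026) constructs distributions whose $F_1$-optimal predictions consist of a core and any set of optional labels. Our dependent example also uses a core and nearly tied optional labels, and controls the ties at many parameters at once.

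**Sequential screening and monotonicity.** Sequential rules are standard for the Lasso (El Ghaoui et al., 2010; Ndiaye et al., 2017). Deducing monotone maximizers from monotone score ratios is the method of Topkis (1978) and Milgrom & Shannon (1994). The work here lies in deciding when the ratios are monotone.

### 1.2 Motivation and Contribution

A sequential rule is safe only if it is correct for every probability map, so asymptotic agreement with the plug-in criterion cannot justify it. We prove three results for the unsmoothed index with $0<\alpha\le1$.

1. For independent labels, Theorem 1 characterizes every way in which raising $\beta$ can shrink the optimal mask. This gives sequential certificates in $\beta$, with examples showing that their conditions cannot be relaxed.
2. For independent labels, Theorem 2 gives two-sided sequential certificates in both weights, on a region containing IoU and all F-scores.
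3. For dependent labels, Theorem 3 shows that any pattern of entries and exits can occur, even along the F-scores.

## 2 EXPECTED TVERSKY SCORES

Let $\mathbf Y\in\{0,1\}^d$ be the true mask of a fixed image, and let $p_j=\mathbb P(Y_j=1)$. Index the coordinates so that $p_1\ge\dots\ge p_d$. For $\theta=(\alpha,\beta)$, a predicted mask $\mathbf m$ has expected score
$$R_\theta(\mathbf m)=\mathbb E\left[\frac{\mathrm{TP}}{\mathrm{TP}+\alpha\,\mathrm{FP}+\beta\,\mathrm{FN}}\right],\tag{1}$$
where TP, FP and FN count true positives, false positives and false negatives, and $0/0=0$. Dice is $(1/2,1/2)$, IoU is $(1,1)$, and the F-scores are $(\alpha,1-\alpha)$ with $0<\alpha<1$.

**Assumption 1.** *The labels are independent, $p_1>0$, $0<\alpha\le1$, and $\beta>0$.*

Under Assumption 1, the prefix $\{1,\dots,\tau\}$ maximizes (1) among masks of volume $\tau$ (Anonymous, 2026, Proposition 3). Write $\pi_\tau(\theta)$ for its score, and $\mathcal T(\theta)=\arg\max_\tau\pi_\tau(\theta)$ for the set of optimal volumes. Statements about nesting refer to these prefixes. The empty mask scores zero and is never optimal. Put
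$$c=1-\alpha,\qquad \kappa_\tau=1+\alpha(\tau-1)=c+\alpha\tau,\qquad s_\tau=\sum_{j\le\tau}p_j,\qquad N_\tau=\sum_{j>\tau}Y_j .$$
Thus $\kappa_\tau$ is a lower bound for the denominator in (1) whenever a mask of volume $\tau$ has a true positive.

The plug-in criterion is an increasing function of $s_\tau/\{(\alpha/\beta)\tau+s_d\}$. For $\tau<\tau'$, the ratio of this quantity at $\tau'$ to its value at $\tau$ strictly decreases in $\alpha/\beta$. Hence plug-in masks are nested for all weights. For the exact score we use the following representation, which rests on the classical link between real-rooted polynomials and Bernoulli sums (see Pitman, 1997).

**Lemma 1 (Size-biased representation).** *Under Assumption 1, for $\tau\ge1$,*
$$\pi_\tau=\sum_{i\le\tau}p_i\,\mathbb E\frac1{\kappa_\tau+c\sum_{l\le\tau,\,l\ne i}Y_l+\beta N_\tau}=s_\tau\,\mathbb E\frac1{\kappa_\tau+c\sum_{i<\tau}Z_i+\beta N_\tau}.\tag{2}$$
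*Here the $Z_i$ are Bernoulli variables, independent of each other and of $N_\tau$. Their sum has generating function $P_\tau'(z)/s_\tau$, where $P_\tau(z)=\prod_{i\le\tau}(1-p_i+p_iz)$.*

## 3 SEQUENTIAL SAFE SCREENING FOR TI METRICS

We first vary the false-negative weight.

**Lemma 2 (Score ratios in $\beta$).** *Under Assumption 1, let $1\le\tau<\tau'\le d$ and $\beta_1<\beta_2$. If $\beta_1\beta_2\le\kappa_\tau\kappa_{\tau'}$, then*
$$\frac{\pi_{\tau'}(\alpha,\beta_2)}{\pi_\tau(\alpha,\beta_2)}\ge\frac{\pi_{\tau'}(\alpha,\beta_1)}{\pi_\tau(\alpha,\beta_1)},$$
*with strict inequality if $p_{\tau+1}>0$.*

The condition in Lemma 2 is the exact boundary, for every pair of weights and every pair of volumes.

**Theorem 1 (Characterization of reversals).** *Fix $0<\alpha\le1$, $0<\beta_1<\beta_2$ and integers $1\le\tau<\tau'$. The following are equivalent.*

- *(a) For some $d$ and some independent labels with $p_1>0$, we have $\tau'\in\mathcal T(\alpha,\beta_1)$ and $\tau\in\mathcal T(\alpha,\beta_2)$.*
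- *(b) $\beta_1\beta_2>\kappa_\tau\kappa_{\tau'}$.*

*When (b) holds, both optimal volumes can be made unique.*

Since $\kappa_\tau$ increases from $\kappa_1=1$ and $\kappa_2=1+\alpha$, the next statement is immediate.

**Corollary 1 (Sharp sequential certificates).** *Under Assumption 1, fix $\alpha$ and $\beta_1<\beta_2$.*

- *(i) Inclusion. If $\tau'$ is optimal at $\beta_1$ and $\kappa_{\tau'}\ge\beta_1\beta_2$, every optimal prefix at $\beta_2$ contains $\{1,\dots,\tau'\}$. For every $\tau'\ge2$ with $\kappa_{\tau'}<\beta_1\beta_2$, some instance collapses from $\tau'$ coordinates to one.*
- *(ii) Exclusion. If $\tau$ is optimal at $\beta_2$, every $j>\tau$ with $\kappa_\tau\kappa_j\ge\beta_1\beta_2$ lies outside every optimal prefix at $\beta_1$. Each other $j>\tau$ is selected at $\beta_1$ in some such instance.*
- *(iii) Nesting. Optimal prefixes at $\beta_1$ are contained in those at $\beta_2$ for every instance if and only if $\beta_1\beta_2\le1+\alpha$.*

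For example, the Dice mask is a safe inclusion set at $(1/2,\beta)$ for $1/2<\beta\le3$, and for no larger $\beta$. For the IoU mask at $(1,\beta)$, the range is $1<\beta\le2$.

We next vary the false-positive weight.

**Lemma 3 (Score ratios in $\alpha$).** *Under Assumption 1, if $|\beta-1|\le\alpha$ and $1\le\tau<d$, then $\partial_\alpha\log(\pi_{\tau+1}/\pi_\tau)\le0$, with strict inequality if $p_{\tau+1}<1$.*

Write $\theta_1\prec\theta_2$ if $\alpha_1\ge\alpha_2$, $\beta_1\le\beta_2$ and $\theta_1\ne\theta_2$. Define
$$\Omega=\{(\alpha,\beta):\ 0<\alpha\le1,\ \beta>0,\ 1-\alpha\le\beta\le\sqrt{1+\alpha}\}.$$

**Theorem 2 (Nested optimal masks).** *Under Assumption 1, suppose that $\theta_1\prec\theta_2$ and that either (i) $\beta_1=\beta_2$ and $|\beta_2-1|\le\alpha_2$, or (ii) $\theta_1,\theta_2\in\Omega$. Then*
$$\frac{\pi_{\tau'}(\theta_2)}{\pi_\tau(\theta_2)}\ge\frac{\pi_{\tau'}(\theta_1)}{\pi_\tau(\theta_1)}\quad(1\le\tau<\tau'\le d),\qquad\max\mathcal T(\theta_1)\le\min\mathcal T(\theta_2).\tag{3}$$

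The region $\Omega$ contains IoU and all F-scores. By Corollary 1(iii), its upper boundary cannot be raised at any $\alpha$.

**Two-sided sequential screening.** Let $\theta_-\prec\theta\prec\theta_+$ lie in $\Omega$, and suppose optimal volumes $\tau_\pm\in\mathcal T(\theta_\pm)$ are known. Every optimal prefix at $\theta$ then includes $H=\{j\le\tau_-\}$ and excludes $L=\{j>\tau_+\}$. Only the coordinates on which the two known masks disagree remain unresolved.

**Computational cost.** Take a chain $\theta_1\prec\dots\prec\theta_K$ in $\Omega$. By (3), the $K\times d$ matrix $(\pi_\tau(\theta_k))$ is totally monotone: if a later column strictly beats an earlier one in some row, it does so in all later rows. The leftmost row maxima of such a matrix can be found with $O(d+K)$ entry evaluations and comparisons (Aggarwal et al., 1987).

For F-scores, (2) becomes
$$\pi_\tau=\sum_{b=1}^d\frac{\omega_{\tau,b}}{\alpha\tau+\beta b},\qquad\omega_{\tau,b}=\sum_{i\le\tau}p_i\,\mathbb P\Big(\sum_{l\ne i}Y_l=b-1\Big).$$
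The table $\omega$, also used by Dai & Li (2023), does not depend on $\theta$. Dividing $P_d$ by each of its linear factors produces it in $O(d^2)$ arithmetic operations. Thus $K$ ordered F-scores cost $O(d^2+Kd)$ operations in total, against $O(Kd^2)$ for separate quadratic-time runs.

## 4 COUNTEREXAMPLES

### 4.1 Independent Labels

The examples have three probability levels: two blocks of candidate coordinates, and a diffuse background whose positives are approximately Poisson. For $\Lambda\sim\mathrm{Poisson}(\lambda)$, define
$$\varphi(x)=\frac1{\mathbb E[1/(x+\Lambda)]},\qquad\Gamma(\alpha,\beta)=\frac{\varphi(\kappa_{\tau'}/\beta)}{\varphi(\kappa_\tau/\beta)}.$$

**Lemma 4 (Realization).** *Fix $1\le\tau<\tau'$ and $\theta_1,\theta_2\in(0,1]\times(0,\infty)$. If $\Gamma(\theta_1)<\Gamma(\theta_2)$ for some $\lambda>0$, then there are independent labels with $\mathcal T(\theta_1)=\{\tau'\}$ and $\mathcal T(\theta_2)=\{\tau\}$.*

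Small $\lambda$ gives the examples in Theorem 1. The same lemma shows that Theorem 2(i) needs some upper bound on $\beta$, because a larger false-positive penalty can double the mask.

**Proposition 1 (Reversal in $\alpha$).** *For any $0<\alpha_2<\alpha_1\le1$, there are $\beta>0$, $\tau\ge1$ and independent labels with $\mathcal T(\alpha_2,\beta)=\{\tau\}$ and $\mathcal T(\alpha_1,\beta)=\{2\tau\}$.*

### 4.2 Dependent Labels

**Theorem 3 (Arbitrary solution paths).** *Let $\theta_1,\dots,\theta_K\in(0,1]\times(0,\infty)$ have distinct ratios $\alpha_k/\beta_k$, and let $U_1,\dots,U_K\subseteq[n]$ be arbitrary. There are $d>n$, a set $C\subseteq[d]\setminus[n]$ and a distribution of $\mathbf Y$ on $\{0,1\}^d$ such that, for every $k$, the unique maximizer of $R_{\theta_k}$ is the mask $C\cup U_k$.*

In particular, a coordinate can be selected at any finite list of other F-scores, arbitrarily close to Dice on both sides, and still be rejected at Dice. The dimension $d$ may be much larger than $n$.

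## 5 DISCUSSION

Under Assumption 1, a large mask cannot lose just a few coordinates when $\beta$ rises moderately, since any reversal requires $\kappa_\tau\kappa_{\tau'}<\beta_1\beta_2$. The examples attaining this boundary have small optimal scores. They limit what can be certified, and do not indicate how often reversals occur in real images.

The absence of smoothing matters. If $\gamma$ is added to the numerator and denominator of (1), the score of the empty mask tends to $\prod_j(1-p_j)$ as $\gamma\downarrow0$. Take $d=2$, $p_2>0$ small, and a suitable $p_1$ near $1/2$. This limit then exceeds $\pi_2$ and lies strictly between $\pi_1(\alpha,\beta_2)$ and $\pi_1(\alpha,\beta_1)$. So for small $\gamma$, raising $\beta$ can empty the mask.

Our treatment of the false-positive weight is not a full characterization. We have not settled monotonicity in $\alpha$ when $\alpha+\beta<1$, nor found the least $\beta$ at which it fails. We also do not treat $\alpha>1$.

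## A TECHNICAL PROOFS

We begin with two inequalities for finitely valued random variables.

**Lemma 5 (Shift inequality).** *Let $v,w,t\ge0$, and let $X>0$ satisfy $X(X+t)\ge vw$. If $Z$ is a possibly degenerate Bernoulli variable independent of $X$, then*
$$\frac{\mathbb E[(X+t+v)^{-1}(X+t+w)^{-1}]}{\mathbb E[(X+t+vZ)^{-1}]}\le\frac{\mathbb E[(X+v)^{-1}(X+w)^{-1}]}{\mathbb E[(X+vZ)^{-1}]}.$$

*Proof.* The reciprocals of both sides are affine in $\mathbb P(Z=1)$, so we may take $Z=y\in\{0,1\}$ constant. Let $\psi(x)=(x+vy)/\{(x+v)(x+w)\}$. The right side is the mean of $\psi(X)$ under the weights $(X+vy)^{-1}$. The left side is the mean of $\psi(X+t)$ under the weights $(X+t+vy)^{-1}$.

On the support of $X$, the function $\psi(x+t)$ is nonincreasing and at most $\psi(x)$. For $y=1$ this is clear. For $y=0$ it follows from $1/\psi(x)=x+v+w+vw/x$ and $(x+t)^2\ge x(x+t)\ge vw$.

The left weights are the right weights multiplied by the nondecreasing function $(x+vy)/(x+t+vy)$. By Chebyshev's association inequality, this reweighting cannot raise the mean of $\psi(X+t)$. □

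**Lemma 6 (Decreasing share).** *Let $W=w_0+\sum_{l\ge1}w_lZ_l$, with nonnegative weights and independent Bernoulli variables $Z_l$. Let $V\ge0$ be independent of them, with $V+w_0>0$ and $V+w_0\ge w_l$ for all $l\ge1$. Then*
$$t\mapsto\frac{\mathbb E[W(V+W+t)^{-2}]}{\mathbb E[(V+W+t)^{-1}]}$$
*is nonincreasing on $[0,\infty)$, and strictly decreasing if $w_0>0$.*

*Proof.* Since a constant can be absorbed into $V$, it suffices to compare $t$ with $0$. Split the factor $W$ in the numerator into its summands. For $w_lZ_l$, apply Lemma 5 with $v=w=w_l$ and $X=V+W-w_lZ_l$. The constant summand contributes $w_0M_2/M_1$, where $M_r=\mathbb E(V+W+t)^{-r}$. The logarithmic derivative of $M_2/M_1$ is $M_2/M_1-2M_3/M_2$, which is negative because $M_2^2\le M_1M_3$. □

### A.1 Proof of Lemma 1

With $S=\sum_{i\le\tau}Y_i$, the score is $S/(\alpha\tau+cS+\beta N_\tau)$. Expanding the numerator gives the first formula.

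The polynomial $P_\tau'/s_\tau$ is the generating function of a variable $\tilde S$ with $\mathbb E[Sh(S)]=s_\tau\mathbb E[h(1+\tilde S)]$ for every $h$. By Rolle's theorem its roots are real and nonpositive, so it is a product of at most $\tau-1$ Bernoulli generating functions. Adding identically zero variables if needed gives the second formula. □

### A.2 Proof of Lemma 2

Let $J=\{\tau+1,\dots,\tau'\}$, $S_J=\sum_{j\in J}Y_j$ and $N=N_{\tau'}$. With the $Z_i$ of Lemma 1 taken independent of $\mathbf Y$, set
$$A=\kappa_\tau+c\sum_{i<\tau}Z_i,\qquad A_i=\kappa_\tau+c\sum_{l\le\tau,\,l\ne i}Y_l .$$
We compare both prefixes with the score obtained by deleting $J$ from the image:
$$\tilde\pi(\beta)=s_\tau\,\mathbb E\frac1{A+\beta N}=\sum_{i\le\tau}p_i\,\mathbb E\frac1{A_i+\beta N},\qquad\vartheta=\frac{\tilde\pi(\beta_2)}{\tilde\pi(\beta_1)}.$$

**The smaller prefix.** By (2), $\pi_\tau=s_\tau\mathbb E(A+\beta N+\beta S_J)^{-1}$. For each constant $z\ge0$,
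$$\beta\,\partial_\beta\log\mathbb E\frac1{A+\beta N+\beta z}=-1+\frac{\mathbb E[A(A+\beta N+\beta z)^{-2}]}{\mathbb E[(A+\beta N+\beta z)^{-1}]}.$$
Lemma 6 applies with $W=A$ and $V=\beta N$, because $c\le\kappa_\tau$. So for $z>0$ this expression is strictly smaller than for $z=0$. Integrating over $\beta$ and then averaging over $z=S_J$ gives
$$\pi_\tau(\alpha,\beta_2)\le\vartheta\,\pi_\tau(\alpha,\beta_1),\tag{4}$$
strictly if $p_{\tau+1}>0$.

**The larger prefix.** Let $B$ be $A$ or one of the $A_i$, and let $t\ge t_0:=\kappa_{\tau'}-\kappa_\tau$ be constant. We claim that
$$\frac{\mathbb E(B+t+\beta_2N)^{-1}}{\mathbb E(B+t+\beta_1N)^{-1}}\ge\frac{\mathbb E(B+\beta_2N)^{-1}}{\mathbb E(B+\beta_1N)^{-1}}.\tag{5}$$
Raise the weights of the summands of $N$ from $\beta_1$ to $\beta_2$ one at a time. When $Y_l$ is treated, let $X\ge\kappa_\tau$ be $B$ plus the other weighted summands. This step multiplies the expectation by the positive factor
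$$1-p_l(\beta_2-\beta_1)\frac{\mathbb E[(X+t+\beta_1)^{-1}(X+t+\beta_2)^{-1}]}{\mathbb E[(X+t+\beta_1Y_l)^{-1}]}.$$
Since $X(X+t)\ge\kappa_\tau\kappa_{\tau'}\ge\beta_1\beta_2$, Lemma 5 shows that the factor is at least its value at $t=0$. Multiplying over $l$ proves (5).

The second formula for $\tilde\pi$ shows that, for some $i\le\tau$, the right side of (5) with $B=A_i$ is at least $\vartheta$. For this $i$, (2) gives
$$\pi_{\tau'}=s_\tau\,\mathbb E\frac1{A+(t_0+cS_J)+\beta N}+\sum_{j\in J}p_j\,\mathbb E\frac1{A_i+\{t_0+c(Y_i+S_J-Y_j)\}+\beta N}.$$
In each term, the bracketed shift is at least $t_0$ and is independent of the rest of the denominator. Conditioning on it and applying (5) yields $\pi_{\tau'}(\alpha,\beta_2)\ge\vartheta\,\pi_{\tau'}(\alpha,\beta_1)$. Together with (4), this proves the lemma. □

### A.3 Proof of Theorem 1

Suppose (a) holds. Then $p_{\tau+1}>0$, since otherwise the larger prefix adds only sure false positives and is strictly worse. The ratio $\pi_{\tau'}/\pi_\tau$ is at least one at $\beta_1$ and at most one at $\beta_2$. Lemma 2 therefore forces (b).

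Conversely, as $\lambda\downarrow0$,
$$\frac1{\varphi(x)}=\frac{e^{-\lambda}}x\Big\{1+\frac{\lambda x}{1+x}+O(\lambda^2)\Big\},$$
and hence
$$\log\Gamma(\alpha,\beta)=\log\frac{\kappa_{\tau'}}{\kappa_\tau}-\frac{\lambda(\kappa_{\tau'}-\kappa_\tau)}{\kappa_\tau+\kappa_{\tau'}+\beta+\kappa_\tau\kappa_{\tau'}/\beta}+O(\lambda^2).$$
Condition (b) says exactly that $\beta+\kappa_\tau\kappa_{\tau'}/\beta$ is larger at $\beta_2$ than at $\beta_1$. So $\Gamma(\alpha,\beta_1)<\Gamma(\alpha,\beta_2)$ for small $\lambda$. Lemma 4, proved in A.6, gives (a) with unique optimal volumes. □

### A.4 Proof of Lemma 3

Let $\varepsilon_\tau=-\partial_\alpha\log\pi_\tau$, which equals $\mathbb E[\mathrm{TP}\cdot\mathrm{FP}/(\mathrm{TP}+\alpha\mathrm{FP}+\beta\mathrm{FN})^2]/\pi_\tau$. Then $\varepsilon_1=0$, all $\varepsilon_\tau$ are nonnegative, and $\varepsilon_{\tau+1}>0$ if $p_{\tau+1}<1$. It therefore suffices to prove, for $\tau\ge2$, that
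$$\varepsilon_{\tau+1}\ge C_\tau\varepsilon_\tau,\qquad C_\tau=\frac{\tau\{\tau-\log(1+1/\tau)\}}{\tau^2-1}>1.\tag{6}$$
By continuity we may assume $1>p_1>\dots>p_{\tau+1}>0$. The hypothesis gives $c\le\beta\le1+\alpha\le\kappa_\tau$.

For independent Bernoulli variables $Z_1,\dots,Z_\tau$ with means $r_i$, independent of $N_{\tau+1}$, consider
$$D=a+c+c\sum_{i<\tau}Z_i+wZ_\tau+\beta N_{\tau+1},\qquad e_i=\frac{\mathbb E[(1-Z_i)D^{-2}]}{\mathbb E[D^{-1}]}.$$
Differentiating (2) identifies two configurations.

- *Initial:* $a=\alpha\tau$, $w=\beta$, $r_\tau=p_{\tau+1}$, and $Z_1,\dots,Z_{\tau-1}$ come from $P_\tau'$. Here $\varepsilon_\tau=\sum_{i<\tau}e_i$.
- *Final:* $a=\alpha(\tau+1)$, $w=c$, and $Z_1,\dots,Z_\tau$ come from $P_{\tau+1}'$. Here $\varepsilon_{\tau+1}=\sum_{i\le\tau}e_i$.

We deform the first configuration into the second.

**Step 1: comparing the odds.** Put $\xi_i=(1-p_i)/p_i$, so that $\xi_1<\dots<\xi_{\tau+1}$. For $i<\tau$, the initial odds of $Z_i$ are $1/\zeta_i$, where $\zeta_i\in(\xi_i,\xi_{i+1})$ is a zero of $f(x)=\sum_{l\le\tau}(x-\xi_l)^{-1}$. Set $\zeta_\tau=\xi_{\tau+1}$. In particular, $r_i\ge r_\tau$ initially.

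The final odds are $1/\zeta_i'$, where $\zeta_i'\in(\xi_i,\xi_{i+1})$ is a zero of $f(x)+(x-\xi_{\tau+1})^{-1}$. This function decreases on each such interval and is negative at $\zeta_i$ for $i<\tau$. Hence $\lambda_i:=\zeta_i/\zeta_i'>1$ for all $i\le\tau$. Comparing the constant and leading coefficients of $P_\tau'$ and $P_{\tau+1}'$ gives
$$\prod_{i\le\tau}\lambda_i=\frac{\tau+1}\tau\cdot\frac{\sum_{i\le\tau}1/\xi_i}{\sum_{i\le\tau+1}1/\xi_i}\le\frac{\tau+1}\tau.\tag{7}$$

**Step 2: lowering $w$ from $\beta$ to $c$.** Fix $i<\tau$. Write $D=X+cZ_i+wZ_\tau$ and $G_r(t)=\mathbb E(X+t)^{-r}$. Since $X\ge\kappa_\tau\ge w$, Lemma 5 shows that $G_2(w+t)/G_1(wy+t)$ is maximized over $t\ge0$ at $t=0$, for $y\in\{0,1\}$. Using this at $t=cz$, and then using the sign of the derivative at $t=0$, we get
$$\frac{G_2(w+cz)}{G_1(wy+cz)}\le\frac{G_2(w)}{G_1(wy)}\le\frac{2G_3(w)}{G_2(wy)},\qquad y,z\in\{0,1\}.$$
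Cross-multiplying and averaging over $y=Z_\tau$ and $z=Z_i$ gives
$$\mathbb E[G_2(w+cZ_i)]\;\mathbb E[G_2(wZ_\tau)]\le2G_3(w)\,\mathbb E[D^{-1}].$$
As $e_i=(1-r_i)\mathbb E[G_2(wZ_\tau)]/\mathbb E[D^{-1}]$, this says that $\partial_we_i\le0$.

Let $\bar e_i$ denote the values at $w=c$. Now $D$ is symmetric in $Z_i$ and $Z_\tau$, so $\bar e_\tau-\bar e_i$ has the sign of $r_i-r_\tau$. Thus
$$\sum_{i<\tau}\bar e_i\ge\varepsilon_\tau,\qquad\bar e_\tau\ge\bar e_i\quad(i<\tau).\tag{8}$$
From here on, $w=c$ and $a\ge\alpha\tau$.

**Step 3: a derivative bound.** Let $W$ be any sub-sum of the weighted Bernoulli terms of $D$, and let $g_r(x)=\mathbb E(x+W)^{-r}$. We claim that
$$-(\log g_2)'(x)+(\log g_1)'(x')\le\frac2x-\frac1{x+t}\qquad(x\ge\kappa_\tau,\ t\ge0,\ 0<x'\le x+t).\tag{9}$$
Set
$$u(x)=\frac{xg_2(x)}{g_1(x)}=1-\frac{\mathbb E[W(x+W)^{-2}]}{g_1(x)}\in(0,1].$$
By Lemma 6, $u$ is nondecreasing for $x\ge\kappa_\tau$. Since $(\log g_1)'=-u/x$ and $g_2=ug_1/x$, we have $-(\log g_2)'(x)\le\{1+u(x)\}/x$. Since $g_1$ is log-convex,
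$$(\log g_1)'(x')\le-\frac{u(x+t)}{x+t}\le-\frac{u(x)}{x+t}.$$
Adding these bounds and using $u(x)\le1$ proves (9).

**Step 4: raising $a$ and the odds.** We show that $ae_i$ is nondecreasing in $a$ in two cases: when all odds are fixed, and when the odds of one $Z_k$, $k\ne i$, equal $\ell a$ for a constant $\ell$.

In the second case, write $D=a+c+cZ_i+cZ_k+W$. For $y,z\in\{0,1\}$, put
$$x_y=a+c+cy,\qquad A_y=a^{1+y}g_2(x_y),\qquad B_y=a^yg_1(x_y+cz).$$
Then $(1-r_i)/(ae_i)$ is the average of $(B_0+\ell B_1)/(A_0+\ell A_1)$ over $z=Z_i$. The first case has the same form, with $\ell=0$ and $cZ_k$ included in $W$. So it suffices to show, for each $z$, that $(A_0+\ell A_1)/(B_0+\ell B_1)$ is nondecreasing. Its derivative has the sign of
$$\sum_{y,y'}\ell^{y+y'}A_yB_{y'}\delta_{yy'},\qquad\delta_{yy'}=a\,\partial_a\log(A_y/B_{y'}).$$
By (9),
$$\delta_{yy'}\ge1+y-y'-\frac{2a}{x_y}+\frac a{x_{y'}+c}.$$
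Since $a\le x_y-c$, this gives $\delta_{yy}\ge2c^2/\{x_y(x_y+c)\}\ge0$. It also gives
$$\delta_{10}\ge\frac{a+4c}{a+2c},\qquad\delta_{01}\ge-\frac{a(a+5c)}{(a+c)(a+3c)}.$$
Integrating (9) over $x\in[x_0,x_1]$, with $x'=x+cz$ and $t=c$, yields
$$\frac{A_0B_1}{A_1B_0}\le\frac{(a+2c)^3}{(a+c)^2(a+3c)}.$$
The coefficient of $\ell$, namely $A_1B_0\delta_{10}+A_0B_1\delta_{01}$, is therefore nonnegative, because
$$(a+c)^3(a+3c)^2(a+4c)-a(a+2c)^4(a+5c)=2a^4c^2+14a^3c^3+41a^2c^4+61ac^5+36c^6\ge0.$$
This proves monotonicity in both cases.

Finally, let $o_i$ be the odds of $Z_i$ itself, and write $D=a+c+cZ_i+W$. Then
$$e_i=\frac{g_2(a+c)}{g_1(a+c)+o_i\,g_1(a+2c)}.$$
Multiplying $o_i$ by $\lambda_i$ therefore divides $e_i$ by at most $\lambda_i$.

**Step 5: summation.** For $k=1,\dots,\tau$ in turn, multiply both $a$ and the odds of $Z_k$ by $\lambda_k$. By (7), $a$ remains at most $\alpha(\tau+1)$. Raise it to that value to reach the final configuration. By Step 4, $ae_i$ can decrease only at stage $k=i$, and by a factor of at most $\lambda_i$. Using $1/\lambda_i\ge1-\log\lambda_i$, (7) and (8),
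$$\frac{\tau+1}\tau\,\varepsilon_{\tau+1}\ge\sum_{i\le\tau}\frac{\bar e_i}{\lambda_i}\ge\sum_{i<\tau}\bar e_i+\bar e_\tau\{1-\log(1+1/\tau)\}\ge\frac{\tau-\log(1+1/\tau)}{\tau-1}\,\varepsilon_\tau .$$
This is (6). □

### A.5 Proof of Theorem 2

In case (i), Lemma 3 applies throughout $[\alpha_2,\alpha_1]$. Multiplying consecutive ratios gives the first inequality in (3). Suppose that $\tau\in\mathcal T(\theta_2)$ and $\tau'\in\mathcal T(\theta_1)$ with $\tau<\tau'$. Then $p_{\tau+1}<1$, since adding a sure positive strictly improves the score. The ratio inequality is therefore strict, which contradicts the two optimality conditions.

In case (ii), pass through $(\alpha_1,\beta_2)$, omitting any trivial step. Since $\beta_1\beta_2\le\beta_2^2\le1+\alpha_2\le1+\alpha_1$, Lemma 2 and Theorem 1 cover the first step. Since $1-\alpha_2\le\beta_2\le1+\alpha_2$, case (i) covers the second. □

### A.6 Proof of Lemma 4

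With $M_r=\mathbb E(x+\Lambda)^{-r}$, we have $\varphi''=2(M_2^2-M_1M_3)/M_1^3<0$. Hence
$$f_\theta(\sigma)=\beta\,\varphi\{(c+\alpha\sigma)/\beta\}$$
is positive, strictly increasing and strictly concave for $\sigma>0$. It follows that $f_\theta(\sigma)/\sigma$ strictly decreases, and that $1<\Gamma(\theta)<\tau'/\tau$.

Choose $\rho$ with $\Gamma(\theta_1)<\rho<\Gamma(\theta_2)$. Let $q$ be piecewise linear through $(0,0)$, $(\tau,1)$ and $(\tau',\rho)$, and constant afterwards. Its slopes decrease because $1<\rho<\tau'/\tau$. Set $d=\tau'+n$ and
$$p_j=\frac{q(j)-q(j-1)}{\sqrt n}\quad(j\le\tau'),\qquad p_j=\frac\lambda n\quad(j>\tau').$$
For large $n$, these are probabilities in nonincreasing order.

Fix a volume $\sigma$ and let $n\to\infty$. With probability tending to one, the first $\sigma$ labels all vanish, and $N_\sigma$ converges in law to $\Lambda$. The first formula in (2) gives
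$$\sqrt n\,\pi_\sigma(\theta)\to q(\sigma)/f_\theta(\sigma).$$
Also $\sqrt n\,\pi_\sigma\le\sqrt n\,s_\sigma/\kappa_\sigma\le\rho/\kappa_\sigma+\lambda/(\alpha\sqrt n)$ for every $\sigma$. Optimal volumes therefore stay bounded, and it suffices to show that the limit has the required unique maximizer.

The limit strictly increases on $(0,\tau]$ and strictly decreases on $[\tau',\infty)$. On $(\tau,\tau')$ it is strictly below the larger endpoint value, because $q$ is affine there and $f_\theta$ lies strictly above its chord. The ratio of its values at $\tau'$ and $\tau$ is $\rho/\Gamma(\theta)$. The unique maximizer is thus $\tau'$ at $\theta_1$ and $\tau$ at $\theta_2$. □

### A.7 Proof of Proposition 1

Take $\lambda=1$, $\tau'=2\tau$ and $\beta=L\tau$. As $x\downarrow0$, we have $\varphi(x)=ex\{1-Cx+O(x^2)\}$, where $C=e\,\mathbb E[\Lambda^{-1};\Lambda\ge1]>0$. Therefore
$$\lim_{\tau\to\infty}\Gamma(\alpha,L\tau)=\frac{\varphi(2\alpha/L)}{\varphi(\alpha/L)}=2\{1-C\alpha/L+O(L^{-2})\}.$$
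Choosing $L$ large and then $\tau$ large gives $\Gamma(\alpha_1,\beta)<\Gamma(\alpha_2,\beta)$. Apply Lemma 4. □

### A.8 Proof of Theorem 3

**Choice of measures.** Put $a_k=\alpha_k/\beta_k$ and $\mathbf v(b)=((a_k+b)^{-1})_{k\le K}$. Let $\mathcal C$ be the convex cone generated by the vectors $\mathbf v(b)$ with $b>0$ rational. By scaling, both
$$\int_0^\infty\frac{b^{-1/2}}{a+b}\,db\qquad\text{and}\qquad\int_0^\infty\frac{a\,b^{-1/2}}{(a+b)^2}\,db\tag{10}$$
are positive constant multiples of $a^{-1/2}$.

The vector $\mathbf v^*=(a_k^{-1/2})_k$ is interior to $\mathcal C$. Otherwise some $\mathbf u\ne0$ would satisfy $\mathbf u^\top\mathbf v^*\le0$ and $\mathbf u^\top\mathbf v(b)\ge0$ for all $b>0$. The first integral in (10) would force $\mathbf u^\top\mathbf v(b)\equiv0$, which is impossible because the poles $-a_k$ are distinct.

Riemann sums for the second integral now give a nonzero measure $\nu_0$, supported on finitely many positive rationals, such that the vector with entries
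$$t_k=\int\frac{a_k}{(a_k+b)^2}\,d\nu_0(b)$$
is interior to $\mathcal C$. Hence, for some $\eta>0$, there are measures $\nu_1,\dots,\nu_n$ of the same kind whose transforms $G_j(x)=\int(x+b)^{-1}d\nu_j(b)$ satisfy
$$G_j(a_k)=\begin{cases}t_k+\eta,&j\in U_k,\\t_k-\eta,&j\notin U_k.\end{cases}\tag{11}$$
Define $G_0$ from $\nu_0$ in the same way, so that $t_k=-a_kG_0'(a_k)$.

**The distribution.** Let $h$ be a large common multiple of the denominators of all atoms. Add a core $C$ of $h$ coordinates, each assigned the measure $\nu_j=\nu_0$, and add $M$ background coordinates. Draw a pair $(j,b)$, with $j\in C\cup[n]$, with probability proportional to $\nu_j(\{b\})$. The true mask consists of $j$ and $hb$ uniformly chosen background coordinates.

**Masks without background.** Fix $k$ and drop its subscript from $\alpha,\beta,a$. Suppose a mask consists of $\ell$ core coordinates and a set $U\subseteq[n]$. Up to a positive factor independent of the mask, its score is
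$$\ell G_0(x)+\sum_{j\in U}G_j(x),\qquad x=\frac{c+\alpha(\ell+|U|)}{\beta h}=\frac{a\ell}h+O(1/h).$$
All $G_j$ are smooth on $[0,\infty)$, and $x$ stays bounded. Uniformly in $\ell$ and $U$, adding a core coordinate changes this expression by
$$G_0(x)+xG_0'(x)+O(1/h)=\int\frac b{(x+b)^2}\,d\nu_0(b)+O(1/h),$$
which is positive for large $h$. At $\ell=h$, the expression equals
$$hG_0(a)+\frac c\beta G_0'(a)+\sum_{j\in U}\{G_j(a)-t_k\}+O(1/h).$$
By (11), for large $h$ the unique best mask without background is $C\cup U_k$. Fix an $h$ that works for all $k$. The score $R_k^*>0$ of this mask does not depend on $M$.

**Masks with background.** Suppose a mask contains $z\ge1$ background coordinates, and let $\bar b$ be the largest atom. The denominator in (1) is at least $\alpha z$, so the score is at most
$$\frac1{\alpha z}+\frac{h\bar b}{\alpha M}.$$
For a suitable fixed $z_0$, this is below $R_k^*$ whenever $z>z_0$ and $M$ is large.

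If $z\le z_0$, all the selected background labels vanish with probability $1-O(1/M)$. The score then converges to that of a mask without background charged with $z$ extra false positives, which is strictly below $R_k^*$. By symmetry there are only finitely many such cases. A single large $M$ therefore works for every $k$. □
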